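\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{prop}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{example}{Example}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Proba}{\mathbb{P}}
\newcommand{\edr}{\mathrm{e}}
\newcommand{\ddr}{\mathrm{d}}

\title{A first-moment proof of the Ferguson \& Klass tail bound\\
for the stable-beta process}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The Ferguson \& Klass algorithm approximates a completely random measure by
its $M$ largest jumps. For the stable-beta process, \citet{AP} bounded the
discarded mass in probability, by controlling each discarded jump through a
gamma quantile and summing the resulting series. This paper derives their
bound from one application of Markov's inequality to a sum of capped jumps.
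The argument needs no quantiles, no union bound and no estimate of the inverse
L\'evy tail, and one calculation covers both the exponential and the
polynomial regime. It applies to all parameter values and lowers the constant
$2\edr$ in the bound to $4$.
\end{abstract}

\section{Introduction}

Completely random measures (CRMs), introduced by \citet{King67}, underlie many
of the priors used in Bayesian nonparametrics. Prominent instances are the
beta process of \citet{Hjort} and its power-law extension, the stable-beta
process of \citet{TG}. These measures have infinitely many jumps, of which a
simulation can retain only a finite number $M$. The series of \citet{FK} lists
the jumps from the largest to the smallest, and the error made by truncating
it is the sum $T_M$ of all jumps after the $M$-th.

This error has been studied from several angles. \citet{CHHB} bound the effect
of truncation on the marginal law of the data. \citet{LMC} obtain the Laplace
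transform of the discarded mass and, for power-law intensities, its almost
sure asymptotics. \citet{ZD} merge the small jumps into a single term and
develop posterior sampling for the resulting model. The concern here is with
explicit bounds that hold at a fixed $M$ with a prescribed probability. One
was given for the generalized gamma process by \citet[Theorem~A.1]{Brix}, and
\citet[Proposition~4]{AP} adapted his method to the stable-beta process. The
latter is the result reproved here. It is the one new proposition of that
paper, whose Propositions~1--3 recall known results. Its proof bounds every
Poisson arrival time after the $M$-th from below by a gamma quantile and takes
a union bound. It then requires a lower bound on these quantiles, a lemma
bounding the inverse of the L\'evy tail, and the estimation of two series.

The present paper avoids estimating individual jumps altogether. Cap every
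jump at the level $t/(M+1)$. If $T_M>t$, then the capped jumps add up to at
least $t$. Their sum does not depend on how the jumps are ranked, so its
expectation is an integral against the L\'evy intensity, and Markov's
inequality applies. Truncating summands before taking moments is a classical
device, familiar from the weak law of large numbers
\citep[Chapter~VII]{Feller}, and sums of the largest entries of a vector are
likewise handled through a threshold in optimization \citep{OT}. The
contribution is to show that this device alone yields the stable-beta bound,
constants included.

Section~\ref{sec:crm} fixes the notation and proves the capping inequality.
Section~\ref{sec:tail} deduces the tail bound and compares the two proofs. The
Appendix explains a misprint in the original statement, which is corrected
here.

\section{Completely random measures}\label{sec:crm}

\subsection{Ferguson \& Klass representation}

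The locations of the jumps play no role, so a CRM is described by the
intensity $\rho$ of its jump sizes. We assume that $\rho$ has a positive
density on an interval $(0,v_0)$, where $v_0\le\infty$, and no mass elsewhere,
that its total mass is infinite, and that
$\int\min\{v,1\}\,\rho(\ddr v)<\infty$. Then $N(v)=\rho([v,\infty))$ is a
decreasing bijection from $(0,v_0)$ onto $(0,\infty)$. Let
$\xi_1<\xi_2<\cdots$ be the arrival times of a unit-rate Poisson process. The
Ferguson \& Klass jumps and their tail sums are
\[
J_j=N^{-1}(\xi_j),\qquad T_M=\sum_{j=M+1}^\infty J_j,\qquad M=0,1,2,\ldots
\]
Only two properties of the jumps are used. The first is that
$J_1\ge J_2\ge\cdots$. The second is Campbell's formula \citep{King93}: for
measurable $f\ge0$,
\begin{equation}\label{eq:campbell}
\E\sum_{j\ge1}f(J_j)=\int_0^\infty f\big(N^{-1}(x)\big)\,\ddr x
=\int f(v)\,\rho(\ddr v).
\end{equation}
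Here the first equality holds because the densities
$\edr^{-x}x^{j-1}/(j-1)!$ of the $\xi_j$ sum to one, and the second is the
substitution $x=N(v)$.

\begin{example}\label{ex:sbp}
The \emph{stable-beta process} with total mass $a>0$, discount
$\sigma\in[0,1)$ and concentration $c>-\sigma$ has jump intensity
\[
\rho(\ddr v)=K\,v^{-1-\sigma}(1-v)^{b-1}\,\ddr v\quad\text{on }(0,1),
\qquad b=c+\sigma,\qquad
K=\frac{a\,\Gamma(c+1)}{\Gamma(1-\sigma)\Gamma(c+\sigma)}.
\]
The case $\sigma=0$ is the beta process, for which $b=c$ and $K=ac$.
\end{example}

\subsection{A capping inequality}

\begin{lemma}\label{lem:cap}
Let $M\ge0$ be an integer, let $t>0$, and set
$\phi(v)=\min\{v/t,\,1/(M+1)\}$ for $v>0$. Then
\[
\Proba(T_M>t)\le\int\phi(v)\,\rho(\ddr v).
\]
\end{lemma}

\begin{proof}
Suppose that $T_M>t$. If $J_{M+1}\ge t/(M+1)$, the first $M+1$ terms of
$\sum_{j\ge1}\phi(J_j)$ all equal $1/(M+1)$. Otherwise the terms with $j>M$
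equal $J_j/t$ and add up to $T_M/t$. In both cases
$\sum_{j\ge1}\phi(J_j)\ge1$. Markov's inequality and \eqref{eq:campbell} give
the claim.
\end{proof}

\section{Application to the stable-beta process}\label{sec:tail}

\subsection{Bound on the tail sum}

In the notation of Example~\ref{ex:sbp}, the constants of \citet{AP} are
$C_1=2ac\edr$ when $\sigma=0$ and, when $\sigma\in(0,1)$,
\[
\alpha=\frac{\sigma}{K},\qquad
\beta=1-\frac{\sigma\,\Gamma(1-\sigma)}{b},\qquad
C_2=\frac{2\edr}{\alpha}.
\]

\begin{prop}[{\citealp[Proposition~4]{AP}}]\label{prop:main}
Let $T_M$ be the tail sum of the stable-beta process and let
$\epsilon\in(0,1)$. Then $\Proba(T_M\le t_M^\epsilon)\ge1-\epsilon$, where
\begin{equation}\label{eq:t}
t_M^\epsilon=
\begin{cases}
\dfrac{C_1}{\epsilon}\,\exp\Big(\dfrac1c-\dfrac{\epsilon M}{C_1}\Big)
&\text{if }\sigma=0,\\[3ex]
\dfrac{\sigma}{1-\sigma}\,
\dfrac{(C_2/\epsilon)^{1/\sigma}}{(M+\beta C_2/\epsilon)^{1/\sigma-1}}
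&\text{if }\sigma\in(0,1),
\end{cases}
\end{equation}
the second expression being defined for $M+\beta C_2/\epsilon>0$.
\end{prop}

\begin{proof}
Write $t=t_M^\epsilon$ and $\delta=\epsilon/(2\edr)$. If $\sigma=0$, then
$C_1/\epsilon=K/\delta$, and we set $w=\exp(1/c-\delta M/K)$. If $\sigma>0$,
then $C_2/\epsilon=1/(\alpha\delta)$, and we set
$w=(\alpha\delta M+\beta)^{-1/\sigma}$. In both cases the definitions of $t$
and $w$ read
\begin{equation}\label{eq:w}
\frac{Kw^{1-\sigma}}{1-\sigma}=\delta t,
\qquad
K\bigg(\int_w^1v^{-1-\sigma}\,\ddr v+\frac{\Gamma(1-\sigma)}{b}\bigg)=\delta M,
\end{equation}
with the usual convention $\int_w^1=-\int_1^w$ if $w>1$.

Multiplying $1\le2(1-v)+v^2$ by $v^{-1-\sigma}(1-v)^{b-1}$, and using
$(1-v)^b\le1$ and $v^{1-\sigma}\le1$, gives
\begin{equation}\label{eq:split}
v^{-1-\sigma}(1-v)^{b-1}\le2v^{-1-\sigma}+(1-v)^{b-1},\qquad 0<v<1.
\end{equation}
The function $\phi$ of Lemma~\ref{lem:cap} is nondecreasing, so
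$\int_w^1\big(\phi(v)-\phi(1)\big)v^{-1-\sigma}\,\ddr v\le0$, on whichever
side of $1$ the point $w$ lies. Now apply Lemma~\ref{lem:cap} and
\eqref{eq:split}, split the integral at $w$, and use $\phi(v)\le v/t$ on
$(0,w)$:
\begin{align*}
\Proba(T_M>t)
&\le2K\int_0^1\phi(v)\,v^{-1-\sigma}\,\ddr v+\frac{K\phi(1)}{b}\\
&\le\frac{2Kw^{1-\sigma}}{(1-\sigma)\,t}
 +2\phi(1)\,K\bigg(\int_w^1v^{-1-\sigma}\,\ddr v+\frac1{2b}\bigg)\\
&\le2\delta+2\phi(1)\,\delta M.
\end{align*}
The last step follows from \eqref{eq:w} and $\Gamma(1-\sigma)\ge1$. Since
$\phi(1)\le1/(M+1)$, we conclude that $\Proba(T_M>t)\le4\delta<\epsilon$.
\end{proof}

\subsection{Comparison with the quantile method}

One idea is retained from \citet{AP}. The proof of their Lemma~1 dominates the
density by a sum of two terms, one for each endpoint of $(0,1)$, and
\eqref{eq:split} is a variant of that inequality. There it serves to bound
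$N^{-1}$, which is then evaluated at infinitely many gamma quantiles and
summed. Here it is integrated once against $\phi$. The quantiles, their lower
bound, the union bound and the series are all replaced by
Lemma~\ref{lem:cap}, and the cases $\sigma=0$ and $\sigma>0$ are distinguished
only to match the notation of \eqref{eq:t}.

The shorter argument also gives slightly more. First, the inequality
$\Proba(T_M>t)\le4\delta$ holds for any positive $\delta$, $w$ and $t$
satisfying \eqref{eq:w}. Choosing $\delta=\epsilon/4$ shows that
Proposition~\ref{prop:main} remains true with $C_1=4ac$ and $C_2=4/\alpha$.
This bound is smaller, because $t$ decreases as $\delta$ increases, although
it is still numerically conservative. Second, the Poisson structure enters
only through \eqref{eq:campbell}. The bound therefore holds for the ranked
points of any point process with mean measure $\rho$, whatever the dependence
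between them.

\appendix
\section{The original form of the bound}

In the arXiv version of \citet{AP}, the numerator in the second line of
\eqref{eq:t} is printed as $(C_2\epsilon)^{1/\sigma}$ instead of
$(C_2/\epsilon)^{1/\sigma}$. Read literally, that statement is false. Take
$\sigma=1/2$ and $a=c=1$, so that $\alpha=\pi/4$ and $\beta=1-\sqrt\pi/3>0$.
For fixed $M$, the printed threshold tends to $0$ as $\epsilon\to0$. Since
$T_M>0$ almost surely, the probability that $T_M$ lies below it tends to $0$
rather than to $1$.

Formula \eqref{eq:t} is the intended one. The original proof bounds
$\sum_{j>M}(\alpha\epsilon j/(2\edr)+\beta)^{-1/\sigma}$ by the corresponding
integral, and
\[
\int_M^\infty\Big(\frac{\alpha\epsilon x}{2\edr}+\beta\Big)^{-1/\sigma}\ddr x
=\frac{\sigma}{1-\sigma}\,
\frac{(C_2/\epsilon)^{1/\sigma}}{(M+\beta C_2/\epsilon)^{1/\sigma-1}}.
\]
Moreover, with the parameters above and $\epsilon=10^{-2}$, formula
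\eqref{eq:t} rounds to $1554$, $1250$ and $612$ for $M=25$, $100$ and $500$.
These are the values tabulated in Appendix~B of that paper.

The condition $M+\beta C_2/\epsilon>0$ is implicit there, being exactly what
makes the displayed integral well defined and finite. It holds automatically
when $\beta>0$, and it cannot be dropped in general: for $\sigma=1/2$ and
$c=0$ one has $\beta=1-\sqrt\pi<0$, and the expression in \eqref{eq:t} is
negative for small $\epsilon$.

\end{document}
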